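# Scaling Limits of Random-Walk Metropolis Algorithms with General Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all the limits, on the time scale $d$, of one coordinate of the stationary random-walk Metropolis algorithm as the dimension $d$ grows. The target is a product of positive densities, i.i.d. if random, with finite mean Fisher information. The increment law need only be invariant under permutations and sign changes of the coordinates; no moment, independence or scaling condition is imposed. The limits form an explicit family of reversible jump-diffusions. We deduce a necessary and sufficient condition for the Langevin limit behind the 0.234 rule, and obtain pure jump limits for Cauchy and other non-Gaussian stable increments. For i.i.d. targets satisfying a one-dimensional spectral gap condition, we also give a variational formula for the best limiting efficiency for functions of one coordinate, averaged over coordinates, among all symmetric increments.

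*Key words and phrases:* Dirichlet form, exchangeability, heavy-tailed proposal, jump-diffusion, Metropolis algorithm, optimal scaling.

## 1. INTRODUCTION

Let $\pi_d$ be a density on $\mathbf R^d$ and let $\xi$ be a random vector with the same law as $-\xi$. From the state $x$, the random-walk Metropolis (RWM) algorithm proposes $y=x+\xi$ and moves there with probability
$$\alpha(x,y)=1\wedge\frac{\pi_d(y)}{\pi_d(x)} .$$
Otherwise it stays at $x$. Throughout, the chain $X_0,X_1,\dots$ starts from $\pi_d$, and
$$Z^d_t=X^{(1)}_{[td]}$$
is its first coordinate, speeded up by the factor $d$.

Theorem 5 of Roberts and Rosenthal (2001), which extends Roberts, Gelman and Gilks (1997), treats the target $\prod_i C_if(C_ix_i)$ with $f$ smooth and $C_i$ i.i.d. Put $b=\mathsf EC_i^2<\infty$ and $I=I(f)=\int (f')^2/f$. For $\xi\sim N(0,\ell^2I_d/d)$, the process $Z^d$ converges to a Langevin diffusion of speed $2\ell^2\Phi(-\ell\sqrt{bI}/2)$. The best speed is $h_*/(bI)$, where
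$$h_*=\max_{\ell>0}2\ell^2\Phi(-\ell/2)\doteq1.33 .$$
The unique maximizer is $\ell_*\doteq2.38$, and the corresponding acceptance rate is $2\Phi(-\ell_*/2)\doteq0.234$. Here we ask what becomes of this theorem when the increment is not Gaussian.

### 1.1 A Motivating Example

Take a standard normal target and $\xi_i=\ell\eta_i/d$, with $\eta_i$ independent standard Cauchy variables. A typical entry of $\xi$ is of order $1/d$, but the largest few are of order 1. The first coordinate is therefore offered a macroscopic move about once in $d$ iterations. Whether the move is accepted depends on the other large entries of the same proposal, which fall on coordinates chosen at random.

One expects a jump process in the limit, with an acceptance rule blurred by those other coordinates. The blurring comes from a few large terms, so the usual central limit argument does not identify it.

### 1.2 Measuring Efficiency

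For a reversible kernel $P$ and a centered square-integrable function $\varphi$, the spectral theorem gives
$$\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^n\varphi(X_k)=2\sup_{u}\{2\langle\varphi,u\rangle-\langle u,u-Pu\rangle\}-\langle\varphi,\varphi\rangle ,\tag{1}$$
where both sides may be infinite [see Kipnis and Varadhan (1986)]. We call (1) the asymptotic variance of $\varphi$. Efficiency is its reciprocal. The acceptance rate is the stationary mean of $\alpha$.

### 1.3 Aim of This Paper

Our aim is to identify the limit of $Z^d$ for every sequence of increments that treats all coordinates, and both directions along each coordinate, alike.

Most extensions of the classical theorem keep Gaussian increments and change the target. Bédard (2007, 2008) allows more general scales. Breyer and Roberts (2000) and Yang, Roberts and Rosenthal (2020) allow dependence. Durmus et al. (2017) and Zanella, Bédard and Kendall (2017) weaken the smoothness conditions. Dobson, Sanz-Serna and Zygalakis (2026) treat acceptance rates and jumping distances for many algorithms driven by Gaussian noise.

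Diffusion limits are also known for some particular non-Gaussian schemes, such as partial updates [Neal and Roberts (2006)] and additive transformation moves [see Dey and Bhattacharya (2019)]. The closest work is Neal and Roberts (2011). They note that the classical results extend to increments with a finite fourth moment, and they study Cauchy increments through the expected squared jumping distance. That one-step criterion is also used for spherical increments by Sherlock and Roberts (2009), for random step sizes by Grazzi, Livingstone and Riou-Durand (2026), and, as a lag-one covariance, for proposal design by Zhang and Spall (2025). Kamatani (2014) finds optimal orders in $d$ for normal scale mixture targets.

To our knowledge, neither a classification of the limiting processes nor the jump limit for stable increments on product targets has been given before.

### 1.4 Plan of the Paper

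Section 2 states the main theorem. Section 3 determines when the limit is a diffusion, and Section 4 treats increments with independent entries. Section 5 optimizes the asymptotic variance over all symmetric increments. Examples and discussion follow, and the proofs are in the appendices.

## 2. RWM WITH GENERAL INCREMENTS

We make one assumption on the target and one on the proposal.

**(T)** $\pi_d(x)=p(x_1)\prod_{i=2}^df_i(x_i)$, where $p$ is a fixed density and $f_2,f_3,\dots$ are i.i.d. random densities. All are strictly positive and locally absolutely continuous, with $I(p)<\infty$ and $\mathcal I:=\mathsf E\,I(f_2)<\infty$.

**(P)** The law of $\xi=\xi^d$ does not depend on the $f_i$, and is invariant under permutations and under sign changes of individual coordinates.

The $f_i$ are drawn once, before the chain is run. For the target of Roberts and Rosenthal (2001), condition on $C_1$ and take $p=C_1f(C_1\cdot)$ and $f_i=C_if(C_i\cdot)$, so that $\mathcal I=bI$. Assumption (P) covers all symmetric i.i.d. increments, all spherical increments, their versions on uniformly chosen blocks, and mixtures of these.

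### 2.1 Profiles

Let $\Theta$ be the set of sequences $\theta=(r;z_1,z_2,\dots)$ with
$$r\ge0,\qquad z_1\ge z_2\ge\dots\ge0,\qquad|\theta|^2:=r^2+\sum_jz_j^2<\infty .$$
Say that $\theta^n\to\theta$ if $|\theta^n|\to|\theta|$ and $z^n_j\to z_j$ for each $j$. The sets $\{|\theta|\le R\}$ are compact. Adding a point $\partial$, with $\theta^n\to\partial$ when $|\theta^n|\to\infty$, gives a compact metrizable space $\bar\Theta$. Write $\theta\setminus j$ for $\theta$ with $z_j$ deleted.

The *profile* of a vector has $r=0$ and lists the absolute values of its entries in decreasing order, followed by zeros. In a limit of profiles, $r^2$ records the squared length carried by the infinitesimal entries. This parametrization is borrowed from the theory of processes with exchangeable increments [Kallenberg (1973)]. Let $\Pi_d$ be the law of the profile of $\xi^d$.

Let $w_1,w_2,\dots$ be independent copies of the random function
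$$w(t)=\log\frac{f_2(Y+t)}{f_2(Y)},\qquad Y\sim f_2\text{ given }f_2 .$$
With independent uniform signs $\epsilon_j$ and an independent standard normal $N$, define
$$W_\theta=r\sqrt{\mathcal I}\,N-\frac{r^2\mathcal I}2+\sum_jw_j(\epsilon_jz_j),\qquad A_\theta(s)=\mathsf E\big[1\wedge e^{s+W_\theta}\big].\tag{2}$$
The series converges in probability. Put $a(\theta)=A_\theta(0)$ and $a(\partial)=0$.

### 2.2 The Limit as $d\to\infty$

Write $s(x,z)=\log\{p(x+z)/p(x)\}$. For a probability measure $\Pi$ on $\bar\Theta$, set
$$\gamma=\int_\Theta r^2a(\theta)\,\Pi(d\theta),\qquad
\kappa(x,dz)=\int_\Theta\sum_{j:z_j>0}A_{\theta\setminus j}\big(s(x,z)\big)\frac{\delta_{z_j}+\delta_{-z_j}}2(dz)\,\Pi(d\theta),\tag{3}$$
and
$$\mathcal E(u)=\frac\gamma2\int(u')^2p\,dx+\frac12\iint\{u(x+z)-u(x)\}^2\kappa(x,dz)\,p(x)\,dx .\tag{4}$$
Let $\mathcal D$ consist of the $u\in L^2(p)$ for which (4) is finite, with $u$ locally absolutely continuous if $\gamma>0$.

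We show in Appendix A that $(\mathcal E,\mathcal D)$ is the Dirichlet form of a nonexplosive $p$-reversible Markov process. Let $Z^\Pi$ be this process, started from $p$. Formally, its generator is
$$\mathcal Lu=\frac\gamma2\{u''+(\log p)'u'\}+\lim_{\varepsilon\downarrow0}\int_{|z|>\varepsilon}\{u(\cdot+z)-u\}\,\kappa(\cdot,dz).$$

**THEOREM 1.** *Assume* (T) *and* (P), *and suppose that $\Pi_d\Rightarrow\Pi$ on $\bar\Theta$.*

(i) *$Z^d\Rightarrow Z^\Pi$ in the Skorokhod space $D([0,\infty),\mathbf R)$. The conditional law of $Z^d$ given the $f_i$ converges in probability to the same limit.*

(ii) *The acceptance rate converges in probability to $\int a\,d\Pi$.*

(iii) *Let $g\in L^2(p)$ be centered, and let $v_d$ be the asymptotic variance of $g(X^{(1)})$, averaged over the $f_i$. Then*
$$\liminf_{d\to\infty}\frac{v_d}d\ge2\sup_{u\in\mathcal D}\{2\langle g,u\rangle-\mathcal E(u)\}.$$
*If the chains have spectral gaps at least $c/d$ for a constant $c>0$, then $v_d/d$ converges to the right side.*

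*Moreover, every probability measure $\Pi$ on $\bar\Theta$ arises from some sequence of increments satisfying* (P).

Since $\bar\Theta$ is compact, the hypothesis $\Pi_d\Rightarrow\Pi$ always holds along a subsequence, and the proof applies along subsequences. Hence the $Z^\Pi$ are exactly the possible limits under (T) and (P).

The small entries of the increment produce diffusion and the large entries produce jumps. Each kind affects the acceptance of the other through $W_\theta$. The classical theorem is the case where $\Pi$ is the point mass at $(\ell;0,0,\dots)$.

**REMARK.** Invariance under sign changes cannot simply be omitted. Take a standard normal target and $\xi=\pm\ell d^{-1/2}(1,\dots,1)$. The profile tends to $(\ell;0,0,\dots)$. However, $X^{(1)}-\bar X$ is conserved and $\bar X\sim N(0,1/d)$, so the limiting finite-dimensional laws are those of a constant process.

## 3. WHEN THE LIMIT IS A DIFFUSION

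By the Langevin diffusion of speed $\gamma$ we mean the stationary process given by (4) with $\kappa=0$, that is,
$$dZ_t=\gamma^{1/2}dB_t+\frac\gamma2(\log p)'(Z_t)\,dt .$$

**THEOREM 2.** *Assume* (T) *and* (P). *Then $Z^d$ converges weakly to the Langevin diffusion of speed $\gamma\ge0$ if and only if*
$$\mathsf P\Big(\max_i|\xi_i|>\varepsilon,\ |\xi|\le R\Big)\to0\quad\text{for all }\varepsilon,R>0,\tag{5}$$
*and*
$$\mathsf E\big[2|\xi|^2\Phi(-|\xi|\sqrt{\mathcal I}/2)\big]\to\gamma .\tag{6}$$
*In that case $\gamma\le h_*/\mathcal I$. Equality holds if and only if $|\xi|\to\ell_*/\sqrt{\mathcal I}$ in probability, and then the acceptance rate tends to $2\Phi(-\ell_*/2)\doteq0.234$.*

So the Langevin limit does not rest on moments of the increment. It requires that proposals of bounded length have no macroscopic entry.

## 4. INCREMENTS WITH INDEPENDENT ENTRIES

**THEOREM 3.** *Assume* (T). *For each $d$, let $\xi_1,\dots,\xi_d$ be i.i.d. and symmetric, with a law not depending on the $f_i$. Suppose that $\sum_i\xi_i$ converges weakly to the infinitely divisible law with Gaussian variance $r^2$ and Lévy measure $\Lambda$. Then Theorem 1 applies, with $\Pi$ the law of $(r;z_1,z_2,\dots)$, where the $z_j$ are the ranked absolute values of the points of a Poisson process of intensity $\Lambda$. Writing $A=\int A_\theta\,\Pi(d\theta)$, we have*
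$$\gamma=r^2A(0),\qquad\kappa(x,dz)=A\Big(\log\frac{p(x+z)}{p(x)}\Big)\Lambda(dz),\tag{7}$$
*and the limiting acceptance rate is $A(0)$.*

The limit proposes the moves of a Lévy process and filters them through the acceptance function $A$.

Any symmetric law in the domain of attraction of the normal, suitably normalized, gives $\Lambda=0$. The 0.234 rule then holds, even if the variance is infinite. Symmetric $\beta$-stable entries of scale $\ell d^{-1/\beta}$, with $0<\beta<2$, give a pure jump limit with $\Lambda(dz)\propto\ell^\beta|z|^{-1-\beta}dz$.

## 5. OPTIMIZING OVER ALL PROPOSALS

The 0.234 rule selects the fastest diffusion. We now compare it with all symmetric increments, including those that violate (P).

In this section $\pi_d(x)=\prod_{i=1}^df(x_i)$, where $f$ need not be smooth or positive. Known scales $C_i$ reduce to this case by a change of variables. For $\xi\in\mathbf R^k$ and $u\in L^2(f)$, put
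$$D_\xi(u)=\frac12\sum_{i=1}^k\int\{\pi_k(x)\wedge\pi_k(x+\xi)\}\{u(x_i+\xi_i)-u(x_i)\}^2dx,\qquad D^*(u)=\sup_{k,\xi}D_\xi(u).$$
We assume that some one-dimensional RWM chain for $f$ has a spectral gap:

**(G)** For some symmetric law $q_0$ on $\mathbf R$ and some $c_0>0$, the form $D^0=\int D_z\,q_0(dz)$ satisfies $D^0(u)\ge c_0\operatorname{Var}_fu$.

Fix a centered, nonzero $g\in L^2(f)$. For a symmetric increment law $q$ on $\mathbf R^d$, let $v_d(q)$ be the average over $i$ of the asymptotic variances of $g(X^{(i)})$. Define
$$V^*=\sup_{u\in L^2(f)}\{2\langle g,u\rangle-D^*(u)\}.$$

**THEOREM 4.** *Assume* (G). *Then $0<V^*<\infty$, and for every $d$ and every symmetric $q$,*
$$v_d(q)\ge2dV^*-\langle g,g\rangle .\tag{8}$$
*Moreover, $d^{-1}\inf_qv_d(q)\to2V^*$. This limit is approached to any given accuracy by proposals that move a bounded number of coordinates.*

When $I<\infty$, let $\mathcal E_L(u)=(h_*/2I)\int(u')^2f$ be the form of the fastest Langevin limit, and put $V_L=\sup_u\{2\langle g,u\rangle-\mathcal E_L(u)\}$.

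**THEOREM 5.** *Assume* (G). *Suppose also that $f$ is positive and locally absolutely continuous, that $I<\infty$, and that $\operatorname{Var}_fu\le C\int(u')^2f$ for some $C$ and all $u$. Let $u_g$ attain $V_L$. Then $V^*\le V_L$, with equality if and only if*
$$D_\xi(u_g)\le\mathcal E_L(u_g)\quad\text{for all }k\text{ and all }\xi\in\mathbf R^k .\tag{9}$$

Isotropic Gaussian increments satisfy (5), however they are scaled. By Theorems 1 and 2 they have $\liminf v_d/d\ge2V_L$. A single vector violating (9) therefore shows that they are strictly suboptimal.

## 6. EXAMPLES

### 6.1 Normal Targets with Random Scales

Let $f_i$ be normal with precision $C_i^2$. Given the scales, $W_\theta$ is $N(-R^2/2,R^2)$ with $R^2=br^2+\sum_jC_j^2z_j^2$. For $|\theta|>0$ this gives
$$A_\theta(s)=\mathsf E\Big[\Phi\Big(\frac sR-\frac R2\Big)+e^s\,\Phi\Big(-\frac sR-\frac R2\Big)\Big],$$
a mixture of the acceptance rules that Bédard (2008) found in another limit. With $C_i\equiv1$, this formula and (7) settle the example of Section 1.1.

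The function $t\mapsto\Phi(-\sqrt t/2)$ is strictly convex, so $a(\theta)\ge2\Phi(-|\theta|\sqrt b/2)$. The inequality is strict if $z_1>0$ and the scales are not constant. Thus, among profiles of a given length, the diffusive one loses the most acceptance to unequal scales.

### 6.2 The Laplace Target

Condition (G) holds for this target and the next. To see this, take $q_0$ uniform on $[-2,2]$, split the support into unit intervals, and apply the Poincaré inequality for geometric weights to the interval means.

Let $f(x)=e^{-|x|}/2$ and $g(x)=\operatorname{sign}x$. The hypotheses of Theorem 5 hold with $I=1$. Since $\langle g,u\rangle=\int u'f$, the function $u_g$ is linear. For $u(x)=x$ and the one-coordinate move $\xi=4$,
$$D_\xi(u)=8e^{-2}\doteq1.08,\qquad\mathcal E_L(u)=h_*/2\doteq0.66 .$$
So (9) fails, and no tuning of isotropic Gaussian increments is asymptotically optimal.

### 6.3 An Exactly Solvable Case

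Let $f(x)=e^{-x}$ on $(0,\infty)$ and $g=\mathbf 1_{(2,\infty)}-e^{-2}$. Given $\xi$, let $M=\max(\sum\xi_i^+,\sum\xi_i^-)$. Direct integration gives $\int\pi_k(x)\wedge\pi_k(x+\xi)\,dx=e^{-M}$.

For $u(x)=x$ it follows that $D_\xi(u)\le M^2e^{-M}\le4e^{-2}$. Since $\langle g,u\rangle=2e^{-2}$, we get $V^*\ge e^{-2}$. On the other hand, for every $u$,
$$\langle g,u\rangle=e^{-2}\!\int_0^\infty\!\{u(x+2)-u(x)\}e^{-x}dx,\qquad D_{(2,-2)}(u)=e^{-2}\!\int_0^\infty\!\{u(x+2)-u(x)\}^2e^{-x}dx .$$
The Cauchy–Schwarz inequality now gives $V^*=e^{-2}$.

The best asymptotic variance is therefore $(2e^{-2}+o(1))d$. It is approached by raising one coordinate by 2 while lowering another by 2, with occasional moves from $q_0$. One-coordinate moves have $D_z(u)\le2e^{-2}$ for $u(x)=x$, so on their own they are asymptotically at least twice as costly.

## 7. DISCUSSION

For product targets, the Langevin diffusion is one member of a larger family of RWM limits. Within (P), the 0.234 rule gives the fastest diffusion. Once jumps are allowed, a better algorithm may exist, and (9) is a way to find out.

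The results concern stationary chains and functions of one coordinate. Theorem 1 gives no rate of convergence, and without a spectral gap bound it gives only a lower bound on the asymptotic variance. We count iterations and not computing time. Dependent targets are not covered.

## APPENDIX A: PROOF OF THEOREM 1

We first show that the other coordinates affect the acceptance probability only through a deterministic law. This gives $L^1$ convergence of generators. An energy estimate then identifies the limit of the resolvents. The use of Dirichlet forms follows the approach of Mosco (1994), which Zanella, Bédard and Kendall (2017) brought to optimal scaling.

### A.1 Likelihood Ratios

The first lemma is Le Cam's expansion [see van der Vaart (1998), Chapter 7]. Let $S_i$ be the score $f_2'(Y)/f_2(Y)$ belonging to the copy $w_i$.

**LEMMA 1.** *Let $t^n$ be finite vectors with $\sup_n|t^n|<\infty$ and $\max_i|t_i^n|\to0$. Then*
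$$\sum_iw_i(t^n_i)=\sum_it^n_iS_i-\tfrac12\mathcal I|t^n|^2+o_P(1).$$

**PROOF.** If $I(f)<\infty$, the difference quotients of $\sqrt f$ converge to $(\sqrt f)'$ in $L^2$, and their squared norms are at most $I(f)/4$. By dominated convergence, $T(t)=e^{w(t)/2}-1$ satisfies $T(t)/t\to S/2$ in $L^2$. Since $\mathsf E(1+T)^2=1$, we have $\mathsf ET=-\mathsf ET^2/2$. In particular $\mathsf ES=0$, while $\mathsf ES^2=\mathcal I$.

Put $T_i=e^{w_i(t_i^n)/2}-1$. Comparing means and variances gives
$$\sum T_i=\tfrac12\sum t_i^nS_i-\tfrac18\mathcal I|t^n|^2+o_P(1).$$
Also $\sum\mathsf E(T_i-t_i^nS_i/2)^2\to0$ and $\max|t_i^nS_i|=o_P(1)$. Hence $\max|T_i|=o_P(1)$, and the weighted law of large numbers gives $\sum T_i^2=\mathcal I|t^n|^2/4+o_P(1)$. Now use $2\log(1+T)=2T-T^2(1+o(1))$. ∎

Applied to blocks of terms, the lemma shows that the series in (2) is Cauchy in probability.

Define
$$\rho(z)=\max\Big\{\int\sqrt{p(x)p(x+z)}\,dx,\ \mathsf Ee^{w(z)/2}\Big\}.$$
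This function is even, continuous and positive. It is less than 1 for $z\ne0$ and vanishes at infinity. By the expansion above, $1-\rho(z)$ is of exact order $z^2$ near zero. Therefore, for some $c>0$,
$$\rho(z)\le e^{-c(1\wedge z^2)}.\tag{10}$$

The identity $\mathsf E[e^W\varphi(W)]=\mathsf E\varphi(-W)$ holds for $W=w(\epsilon z)$ by a change of variables, and also for $W\sim N(-\sigma^2/2,\sigma^2)$. It passes to independent sums, and to weak limits on taking $\varphi\in C_c$. So it holds for $W_\theta$. This gives the first relation below; the others follow from the definition and Fatou's lemma:
$$A_\theta(s)=e^sA_\theta(-s),\qquad(1\wedge e^s)a(\theta)\le A_\theta(s)\le(1\vee e^s)a(\theta),\tag{11}$$
$$0<a(\theta)\le\mathsf Ee^{W_\theta/2}\le e^{-r^2\mathcal I/8}\prod_j\rho(z_j).\tag{12}$$
If $r>0$, then $W_\theta$ has no atoms, and the same identity gives
$$\mathsf E[e^{W_\theta};W_\theta<0]=\mathsf P(W_\theta>0)=a(\theta)/2 .\tag{13}$$

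### A.2 Self-Averaging

**LEMMA 2.** *Let $\theta^n\to\theta\in\Theta$, where $\theta^n$ is the profile of a vector in $\mathbf R^{d_n}$ and $d_n\to\infty$. Let $t$ be a uniformly permuted and signed version of that vector, independent of $\mathcal G=\sigma(w_1,w_2,\dots)$. Then the conditional law of $W_n=\sum_iw_i(t_i)$ given $\mathcal G$ converges weakly, in probability, to the law of $W_\theta$.*

**PROOF.** We use the two-permutation device of Hoeffding (1952). Let $\tilde t$ be an independent copy of $t$, and form $\tilde W_n$ from $\tilde t$ and the same $w_i$. It suffices to show that $(W_n,\tilde W_n)$ converges weakly to two independent copies of $W_\theta$. Indeed, for bounded continuous $\varphi$, the variable $\mathsf E[\varphi(W_n)\mid\mathcal G]$ then has limiting mean $\mathsf E\varphi(W_\theta)$ and limiting variance zero.

Choose $m_n\to\infty$ so slowly that
$$\frac{m_n^2}{d_n}\to0,\qquad\sum_{j>m_n}(z_j^n)^2\to r^2,\qquad\sum_{j\le m_n}w_j(\epsilon_jz_j^n)\Rightarrow\sum_jw_j(\epsilon_jz_j).$$
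This is possible because each $w_j$ is continuous. Call the entries of rank at most $m_n$ heavy, and the others light. Light entries are at most $|\theta^n|/\sqrt{m_n}$ in size.

Let $H$ and $\tilde H$ be the sites of the heavy entries of $t$ and $\tilde t$, and let $B=H\cup\tilde H$. The two sets are disjoint with probability at least $1-m_n^2/d_n$. Also
$$\mathsf E\sum_{i\in\tilde H}t_i^2=|\theta^n|^2m_n/d_n\to0 .$$
Apply Lemma 1 to the light entries, conditionally on $t$. It gives
$$W_n=\sum_{i\in H}w_i(t_i)+\sum_{i\notin B}t_iS_i-\tfrac12r^2\mathcal I+o_P(1),$$
and likewise for $\tilde W_n$.

Both $\sum_{i\notin B}t_i^2$ and $\sum_{i\notin B}\tilde t_i^2$ tend to $r^2$ in probability. Because the signs are independent,
$$\mathsf E\Big(\sum_{i\notin B}t_i\tilde t_i\Big)^2\le|\theta^n|^4/m_n\to0 .$$
Now condition on the permutations and the light signs, with $H\cap\tilde H=\varnothing$. The two heavy sums are independent of each other and of the pair of linear sums. By Lindeberg's theorem, that pair converges to two independent $N(0,r^2\mathcal I)$ variables. ∎

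### A.3 Generators

Let $\mathcal F$ be the class of smooth functions $F$ on $\mathbf R^2$ that are bounded together with each derivative, vanish on the diagonal, and vanish when $|x|\wedge|y|$ is large. Put $F'(x)=\partial_yF(x,x)$ and $F''(x)=\partial_y^2F(x,x)$. For $X\sim\pi_d$, define
$$G_dF=d\,\mathsf E\big[\alpha(X,X+\xi)F(X^{(1)},X^{(1)}+\xi_1)\,\big|\,(f_i),X\big],$$
$$GF(x)=\frac\gamma2\{F''+(\log p)'F'\}(x)+\lim_{\varepsilon\downarrow0}\int_{|z|>\varepsilon}F(x,x+z)\,\kappa(x,dz).$$

**LEMMA 3.** *For $F\in\mathcal F$, the last limit exists in $L^1(p)$, and $\mathsf E|G_dF-GF(X^{(1)})|\to0$.*

**PROOF.** *Step 1: one entry.* Consider any function $A(s)=\int(1\wedge e^{s+w})\mu(dw)$, where $\mu$ is a probability law. It is Lipschitz, with $0\le A'\le A\le1$ almost everywhere. With $s_\pm=s(x,\pm z)$, put
$$\Psi(z,A)(x)=\tfrac12\sum_\pm F(x,x\pm z)A(s_\pm).$$
For $0<z\le1$ this vanishes outside a compact interval $K$ depending only on $F$. Taylor's formula gives, with a uniform error term,
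$$\frac{\Psi(z,A)}{z^2}=F'\,\frac{A(s_+)-A(s_-)}{2z}+\frac14\sum_\pm\{F''+O(z)\}A(s_\pm).\tag{14}$$
On $K$ the $s_\pm$ are bounded, and $\int_K|s_+-s_-|\,dx\le Cz$. Since $A'(s)\le A(s)\le e^{|s|}A(0)$,
$$\|\Psi(z,A)\|_{L^1(p)}\le Cz^2A(0),\qquad z\le1 .\tag{15}$$
Using $1\wedge e^x\le e^{x/2}$, directly for $z>1$ and in (15) for $z\le1$, we obtain for all $z\ge0$
$$\|\Psi(z,A)\|_{L^1(p)}\le C(1\wedge z^2)\rho(z)\int e^{w/2}\mu(dw).\tag{16}$$

*Step 2: a uniform bound.* Given its profile $\theta$, the increment is a uniformly signed and permuted version of $(z_1,\dots,z_d)$, by (P). Hence $G_dF=\int G_d^\theta F\,\Pi_d(d\theta)$, where
$$G_d^\theta F=\sum_{j=1}^d\Psi(z_j,A_{d,j})(X^{(1)}).$$
Here $A_{d,j}$ comes from the conditional law of the log density ratio of coordinates $2,\dots,d$ when they receive the entries of $\theta\setminus j$. It is independent of $X^{(1)}$. By (16),
$$\mathsf E|\Psi(z_j,A_{d,j})(X^{(1)})|\le C(1\wedge z_j^2)\prod_i\rho(z_i).\tag{17}$$
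With $Q=\sum_j(1\wedge z_j^2)$, inequality (10) now gives
$$\mathsf E|G_d^\theta F|\le CQe^{-cQ/2}\rho(z_1)^{1/2}.\tag{18}$$
This is bounded. It tends to zero as the profile tends to $\partial$, since $|\theta|^2\le Q(1\vee z_1^2)$.

Set $G^\partial F=0$, and for $\theta\in\Theta$ set
$$G^\theta F=\tfrac12r^2a(\theta)\{F''+(\log p)'F'\}+\sum_j\Psi(z_j,A_{\theta\setminus j}).$$
By (12) and (16), the sum of the $L^1(p)$ norms of these terms is bounded in $\theta$. So $GF$ exists and equals $\int G^\theta F\,\Pi(d\theta)$.

By Skorokhod's representation and bounded convergence, it remains to prove that $G_d^{\theta^d}F\to G^\theta F$ in $L^1$ for deterministic profiles $\theta^d\to\theta$. The case $\theta=\partial$ follows from (18), so let $\theta\in\Theta$.

*Step 3: entries of fixed rank.* For fixed $j$ we have $\theta^d\setminus j\to\theta\setminus j$. Lemma 2 gives $A_{d,j}(s)\to A_{\theta\setminus j}(s)$ in probability for each $s$. These functions are bounded and 1-Lipschitz. Hence the $j$th term converges in $L^1$ to $\Psi(z_j,A_{\theta\setminus j})$.

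*Step 4: the remaining entries.* For fixed $m$,
$$\sum_{j>m}(z_j^d)^2\to r^2+\sum_{j>m}z_j^2 .\tag{19}$$
If $r=0$, then (17) finishes the proof on letting $m\to\infty$.

Suppose that $r>0$. Take any sequences $d\to\infty$ and $j\to\infty$ with $z=z_j^d>0$. Then $z\le|\theta^d|/\sqrt j\to0$ and $\theta^d\setminus j\to\theta$. On $K$, the $s_\pm$ tend to zero uniformly, and $(s_+-s_-)/2z\to(\log p)'$ in $L^1(K)$. For almost every $|s|\le\delta$,
$$e^{-\delta}\int_{w<-\delta}e^w\mu(dw)\le A'(s)\le e^\delta\int_{w<\delta}e^w\mu(dw).$$
Take $A=A_{d,j}$. Since $W_\theta$ has no atoms, Lemma 2 shows that both bounds converge in probability to their values for $W_\theta$. By (13), those values tend to $a(\theta)/2$ as $\delta\to0$. Also $A_{d,j}(0)\to a(\theta)$ in probability. As $A$ and $A'$ are bounded by 1, (14) yields
$$z^{-2}\Psi(z,A_{d,j})\to\tfrac12a(\theta)\{F''+(\log p)'F'\}\quad\text{in }L^1 .$$
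The sequences were arbitrary. So the supremum over $j>m$ of the $L^1$ error vanishes as $d\to\infty$ and then $m\to\infty$. Multiply by $(z_j^d)^2$, sum over $j>m$, and use (19). ∎

### A.4 The Limit Process

Let $J(dx,dy)$ be the image of $p(x)\kappa(x,dz)\,dx$ under $y=x+z$. It is symmetric, by (11). Let $\nu(dz)$ be defined like $\kappa$ in (3), with $s(x,z)$ replaced by 0. Then (11) gives
$$\{p(x)\wedge p(x+z)\}\,dx\,\nu(dz)\le p(x)\kappa(x,dz)\,dx\le\{p(x)\vee p(x+z)\}\,dx\,\nu(dz).\tag{20}$$
By (10) and (12), $\gamma<\infty$ and $\int(1\wedge z^2)\,\nu(dz)\le\sup_{Q\ge0}Qe^{-c(Q-1)}<\infty$. Hence $1\wedge|x-y|^2$ is $J$-integrable.

**LEMMA 4.** *$C_c^\infty$ is dense in $\mathcal D$ for the norm $\{\langle u,u\rangle+\mathcal E(u)\}^{1/2}$.*

**PROOF.** The truncations of $u\in\mathcal D$ converge to it by dominated convergence, so let $u$ be bounded. Fix an even smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 near zero and supported in $[-1,1]$. The increments of $\{1-\chi(\cdot/n)\}u$ tend to zero pointwise and are bounded by $|u(y)-u(x)|+C(1\wedge|x-y|)$. Its gradient term tends to zero as well. So we may suppose that $u$ has compact support.

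Now mollify $u$. On compact sets $p$ is bounded above and away from zero. By (20), the gradient term and the jumps with $|z|\le1$ are then comparable to a translation-invariant form. For that form the mollifications converge, by Plancherel's theorem and dominated convergence. The jumps with $|z|>1$ form a finite measure with absolutely continuous marginals, so bounded almost everywhere convergence suffices for them. ∎

The form is closed, by Fatou's lemma, and it decreases under normal contractions. Lemma 4 shows that it is regular. A regular symmetric Dirichlet form is the form of a symmetric Hunt process [Fukushima, Oshima and Takeda (2011), Theorem 7.2.1]. This process is conservative, since $1\in\mathcal D$ and $\mathcal E(1)=0$. That defines $Z^\Pi$. From now on $\mathcal L$ is its self-adjoint generator.

### A.5 Resolvents

Regard the $f_i$ as frozen components of the state. The kernel $P_d$ is reversible on this enlarged space. Put $L_d=d(P_d-\mathrm{Id})$ and $\mathcal E_d(\varphi)=-\langle\varphi,L_d\varphi\rangle$. Functions on $\mathbf R$ are viewed as functions of $x_1$.

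Fix $\lambda>0$ and a bounded $g$, and let $\varphi_d=(\lambda-L_d)^{-1}g$. Then $|\varphi_d|\le\|g\|_\infty/\lambda$ and $\mathcal E_d(\varphi_d)\le\|g\|_\infty^2/\lambda$. Let $u$ be a weak-star subsequential limit of $\mathsf E[\varphi_d\mid X^{(1)}]$ in $L^\infty(p)$. By Lemma 3, along this subsequence,
$$\langle\varphi_d,G_dF\rangle\to\langle u,GF\rangle,\qquad F\in\mathcal F .\tag{21}$$

We claim that $u\in\mathcal D$. For antisymmetric $F\in\mathcal F$ and $Y=X+\xi$, reversibility gives
$$\langle\varphi_d,G_dF\rangle=-\frac d2\,\mathsf E\big[\alpha(X,Y)F(X^{(1)},Y^{(1)})\{\varphi_d(Y)-\varphi_d(X)\}\big].$$
The square of this is at most $\frac12\mathcal E_d(\varphi_d)\,\mathsf E\,G_d(F^2)$. Applying Lemma 3 to $F^2\in\mathcal F$, we find
$$\langle u,GF\rangle^2\le C\Big\{\gamma\int(F')^2p+\iint F^2\,dJ\Big\},\tag{22}$$
with $C$ independent of $F$.

First let $F$ have compact support away from the diagonal. Then
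$$\langle u,GF\rangle=-\tfrac12\iint\{u(y)-u(x)\}F\,dJ .$$
Antisymmetrizing a test function preserves this integral and does not increase its $L^2(J)$ norm. So (22) and duality show that $u(y)-u(x)$ belongs to $L^2(J)$.

Next suppose that $\gamma>0$. For $\psi\in C_c^\infty$, take
$$F_\varepsilon(x,y)=(y-x)\,\psi\Big(\frac{x+y}2\Big)\chi\Big(\frac{y-x}\varepsilon\Big),$$
so that $F_\varepsilon'=\psi$ and $F_\varepsilon''=\psi'$. The even factor $\chi(z/\varepsilon)$ comes out of $\Psi$, so (15) holds uniformly in $\varepsilon\le1$. Thus the $L^1(p)$ norm of the jump part of $GF_\varepsilon$ is at most $C\int_{|z|\le\varepsilon}z^2\nu(dz)$. By (20), so is $\iint F_\varepsilon^2dJ$. Letting $\varepsilon\to0$ in (22) gives
$$\Big|\int u\,(\psi p)'dx\Big|^2\le C\int\psi^2p\,dx .$$
This extends to compactly supported $\psi\in H^1$, and so to $\psi=\zeta/p$ with $\zeta\in C_c^\infty$. Hence $u$ has a weak derivative in $L^2(p)$, and the claim follows.

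Finally take $F(x,y)=\psi(y)-\psi(x)$ with $\psi\in C_c^\infty$, so that $G_dF=L_d\psi$. Since $u\in\mathcal D$, integration by parts and the symmetry of $J$ give $\langle u,GF\rangle=-\mathcal E(u,\psi)$. By (21),
$$\lambda\langle u,\psi\rangle+\mathcal E(u,\psi)=\langle g,\psi\rangle .$$
Lemma 4 now shows that $u=(\lambda-\mathcal L)^{-1}g$. The limit does not depend on the subsequence, so
$$\langle g,(\lambda-L_d)^{-1}g\rangle\to\langle g,(\lambda-\mathcal L)^{-1}g\rangle,\qquad\lambda>0 .\tag{23}$$

### A.6 Completion of the Proof

Let $\tau_d$ and $\tau$ be the spectral measures of $g$ for $-L_d$ and $-\mathcal L$. They have equal mass, so (23) gives $\tau_d\Rightarrow\tau$. By density this holds for every $g\in L^2(p)$. Part (iii) follows, because
$$\frac{v_d}d=\int\Big(\frac2y-\frac1d\Big)\tau_d(dy),\qquad\int\frac{\tau(dy)}y=\sup_{u\in\mathcal D}\{2\langle g,u\rangle-\mathcal E(u)\},$$
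and a gap of $c/d$ confines $\tau_d$ to $[c,\infty)$.

*Finite-dimensional laws.* If $n_d/d\to t$, the functions $(1-y/d)^{n_d}$ are bounded by 1 on $[0,2d]$ and converge locally uniformly to $e^{-ty}$. By polarization, $\langle h,P_d^{n_d}g\rangle\to\langle h,e^{t\mathcal L}g\rangle$ for $g,h\in L^2(p)$. Likewise $\|P_d^{n_d}g\|\to\|e^{t\mathcal L}g\|$. Hence
$$\|P_d^{n_d}g-e^{t\mathcal L}g\|_{L^2}\to0 .$$
By the Markov property and induction, for bounded $g_k$ the conditional mean of $\prod_kg_k(Z^d_{t_k})$ given the $f_i$ converges in $L^2$ to $\mathsf E\prod_kg_k(Z^\Pi_{t_k})$.

*Tightness.* Let $\psi\in C_c^\infty$ and $F(x,y)=\psi(y)-\psi(x)$. In the Doob decomposition of $\psi(Z^d)$, the drift per step is $d^{-1}G_dF$, and the conditional variance per step is at most $d^{-1}G_d(F^2)$. By Lemma 3, the variables $H_d=|G_dF|+G_d(F^2)$ are uniformly integrable. Over any time window of length $\delta$ in $[0,T]$, the accumulated drift and variance are at most
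$$R(\delta+d^{-1})+d^{-1}\sum_{n\le Td}(H_d\mathbf 1_{\{H_d>R\}})(X_n).$$
By stationarity, the mean of the last term tends to zero as $R\to\infty$, uniformly in $d$. So the increments of the bounded process $\psi(Z^d)$ over short intervals after stopping times are uniformly small in probability. This is the tightness criterion of Aldous (1978).

On a compact state space, such tightness for a dense class of continuous functions implies tightness of the processes [Ethier and Kurtz (1986), Theorem 3.9.1]. Thus $Z^d\Rightarrow Z^\Pi$ with values in $\mathbf R\cup\{\infty\}$. All these processes have paths in $D([0,\infty),\mathbf R)$, so the convergence holds there too.

The conditional laws given the $f_i$ are tight random measures, since their means are tight. Their finite-dimensional laws converge in probability to those of $Z^\Pi$, which has no fixed discontinuities. This proves (i).

*Acceptance rate.* Given the profile $\theta^d$, the state and the $f_i$, the acceptance probability is
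$$\frac1{2d}\sum_{j=1}^d\sum_\pm A_{d,j}\big(s(X^{(1)},\pm z_j^d)\big).$$
If $\theta^d\to\theta\in\Theta$, Lemma 2 shows that the terms with $j\to\infty$ converge in $L^1$ to $a(\theta)$, and so does the average. If $\theta^d\to\partial$, its mean is at most $\prod_j\rho(z_j^d)\to0$. Skorokhod's representation gives (ii).

*Every $\Pi$ occurs.* Draw $\theta$ from $\Pi$ and put $k=[d/2]$. Use the vector with entries $z_1,\dots,z_k$ followed by $d-k$ entries $r/\sqrt{d-k}$. If $\theta=\partial$, use $(d,0,\dots,0)$. Randomize the signs and the order. The resulting increment satisfies (P), and its profile tends to $\theta$. ∎

## APPENDIX B: PROOFS OF THEOREMS 2–5

**PROOF OF THEOREM 2.** The law of $Z^\Pi$ determines $\mathcal E$. The form determines $J$, through test functions with disjoint supports, and then it determines $\gamma$. By Theorem 1 and compactness, the stated convergence therefore holds exactly when every subsequential limit $\Pi$ has $\kappa=0$ and the given speed.

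By (11) and (12), $\kappa=0$ is equivalent to $\Pi\{\theta\in\Theta:z_1>0\}=0$. By the portmanteau theorem, this holds for all subsequential limits exactly when (5) holds.

The function $2|\theta|^2\Phi(-|\theta|\sqrt{\mathcal I}/2)$, set to zero at $\partial$, is continuous on $\bar\Theta$. It equals $r^2a(\theta)$ when $z_1=0$. So, given (5), the condition on the speed is (6). The function attains its maximum $h_*/\mathcal I$ only where $|\theta|=\ell_*/\sqrt{\mathcal I}$. With Theorem 1(ii), this gives the remaining assertions. ∎

**PROOF OF THEOREM 3.** We use the convergence criterion for triangular arrays [Kallenberg (2002), Chapter 15]. It says that $d\,\mathsf P(\xi_1\in\cdot)\to\Lambda$ vaguely on $[-\infty,\infty]\setminus\{0\}$, and that
$$d\,\mathsf E[\xi_1^2;|\xi_1|\le\varepsilon]\to r^2+\int_{|z|\le\varepsilon}z^2\Lambda(dz)$$
whenever $\Lambda\{\varepsilon\}=0$.

The entries larger than $\varepsilon$ in size thus converge to the corresponding Poisson points. The sum of squares of the other entries has the mean just displayed and variance $O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives $\Pi_d\Rightarrow\Pi$.

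Mecke's formula for a Poisson process $\mathcal N$ of intensity $\Lambda$ states that
$$\mathsf E\sum_{z\in\mathcal N}h(z,\mathcal N-\delta_z)=\int\mathsf E\,h(z,\mathcal N)\,\Lambda(dz),\qquad h\ge0$$
[Last and Penrose (2017), Chapter 4]. It turns (3) into (7). ∎

**PROOF OF THEOREM 4.** Since $D^*\ge D^0$, condition (G) gives $V^*<\infty$.

By Plancherel's theorem, $z\mapsto\int\sqrt{f(x)f(x+z)}\,dx$ is the characteristic function of an absolutely continuous law, so it satisfies a bound of the form (10). For bounded Lipschitz $u$, therefore, $D_\xi(u)\le CQe^{-cQ}$ with $Q=\sum_i(1\wedge\xi_i^2)$. Thus $D^*$ is finite on a dense subspace, and $V^*>0$.

For any symmetric $q$, the Dirichlet forms of the $d$ functions $u(x_i)$ sum to $\int D_\xi(u)\,q(d\xi)\le D^*(u)$. Use the test function $d\cdot u(x_i)$ in (1) for $g(x_i)$, and average over $i$. This proves (8).

For the upper bound, fix $\varepsilon\in(0,1)$. Let $\mathcal C$ be the set of finite convex combinations of the forms $D_\xi$. Let $B$ be the ball of radius $\|g\|/(\varepsilon c_0)$ among the centered functions in $L^2(f)$. It is convex and weakly compact. The function
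$$\Gamma(u,D)=2\langle g,u\rangle-\varepsilon D^0(u)-(1-\varepsilon)D(u)$$
is concave and weakly upper semicontinuous in $u\in B$, and affine in $D\in\mathcal C$. Under these conditions the minimax theorem of Fan (1953) gives
$$\inf_{D\in\mathcal C}\max_{u\in B}\Gamma=\max_{u\in B}\inf_{D\in\mathcal C}\Gamma\le\frac{V^*}{1-\varepsilon}.$$
Choose $D$ within $\varepsilon$ of the infimum, and put $\bar D=\varepsilon D^0+(1-\varepsilon)D$. Let $u$ be the centered solution of $\bar D(u,\cdot)=\langle g,\cdot\rangle$. By (G) it exists and lies in $B$, so
$$\bar D(u)=\Gamma(u,D)\le\frac{V^*}{1-\varepsilon}+\varepsilon .$$

After padding with zeros, the vectors in $D$ all lie in one space $\mathbf R^k$. For $d\ge k$, use the following proposal. With probability $\varepsilon$, move a uniformly chosen coordinate by a draw from $q_0$. Otherwise draw one of the vectors according to its weight in $D$, multiply it by a single random sign, and apply it to a uniformly chosen ordered set of $k$ coordinates.

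Define $L_d$ and $\mathcal E_d$ as in Section A.5. On functions of $x_1$ we have $\mathcal E_d=\bar D$. Hence $e_d=g+L_du$ has conditional mean zero given $x_1$.

Apart from a function of $x_1$, $L_du$ is an average of one fixed square-integrable function of $(x_1,x_{i_1},\dots,x_{i_{k-1}})$ over tuples of distinct indices from $\{2,\dots,d\}$. Given $x_1$, terms with disjoint tuples are independent, and only a fraction $O(1/d)$ of the pairs of tuples overlap. So $\|e_d\|^2=O(1/d)$.

By (G) and the Efron–Stein inequality, $\mathcal E_d(\varphi)\ge\varepsilon c_0\operatorname{Var}\varphi$ for all $\varphi\in L^2(\pi_d)$. Therefore
$$\langle g,\varphi\rangle=\mathcal E_d(u,\varphi)+\langle e_d,\varphi\rangle\le\{\bar D(u)^{1/2}+O(d^{-1/2})\}\,\mathcal E_d(\varphi)^{1/2}.$$
By (1) and exchangeability, $\limsup v_d(q)/d\le2\bar D(u)$. Now let $\varepsilon\to0$. ∎

**PROOF OF THEOREM 5.** Let $z=\ell_*/\sqrt{kI}$, and average $D_\xi$ over the vectors $(\pm z,\dots,\pm z)\in\mathbf R^k$. The inequality $ab\wedge a'b'\ge(a\wedge a')(b\wedge b')$ gives
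$$D^*(u)\ge\frac{\ell_*^2a_k}{2I}\int\{f(x)\wedge f(x+z)\}\Big(\frac{u(x+z)-u(x)}z\Big)^2dx,$$
where $a_k$ is the mean acceptance probability of the other $k-1$ entries. By Lemma 2, $a_k\to2\Phi(-\ell_*/2)$.

If $D^*(u)<\infty$, the difference quotients are bounded in $L^2$ on compact sets, and so converge weakly to $u'$ there. Lower semicontinuity gives $D^*\ge\mathcal E_L$, and hence $V^*\le V_L$. If (9) holds, the test function $u_g$ gives the reverse inequality.

Suppose instead that $\delta=D_\xi(u_g)-\mathcal E_L(u_g)>0$ for some $\xi$. The Poincaré inequality gives $D_\xi\le C\mathcal E_L$. For $0<t<1/2$ we have $D^*\ge(1-t)\mathcal E_L+tD_\xi$. Writing $u=u_g+h$, we get
$$2\langle g,u\rangle-D^*(u)\le V_L-t\delta+Ct\,\mathcal E_L(h)^{1/2}-(1-t)\mathcal E_L(h)\le V_L-t\delta+C^2t^2 .$$
Taking $t$ small gives $V^*<V_L$. ∎
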